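# Random Sampling Has the Optimal Order for Guessing Polynomial Regions of Degree at Least Four in Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Polynomial Region, Guessing, Membership Query, ε-Net

**Abstract.** Fix a dimension $n\ge10^5$. For every $d\ge4$ and $m\ge2d^n$, we show that the least worst-case error of a deterministic algorithm that guesses a region $\{f\le0\}\subset[0,1]^n$, $\deg f\le d$, from $m$ sample points has order $(d^n/m)\log(m/d^n)$. The constants depend only on $n$, and the algorithm may use any number of stages. A typical random sample attains this order. In particular, the logarithm in the ε-net theorem is necessary for Lebesgue measure and a fixed semialgebraic family.

## 1. Introduction

This paper is about the following question.

*"If an unknown figure in $[0,1]^n$ is given by a polynomial inequality of known degree, can carefully placed sample points guess it better than random ones?"*

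For degree at least 4 and fixed $n\ge10^5$, we prove that they gain at most a constant factor.

We use the model of OHTSUKI *et al.* (2000). An algorithm asks, for $m$ points, whether each lies in the unknown figure, and then outputs a measurable set. Its error is the volume of the symmetric difference between this set and the figure. A 1-stage algorithm fixes all its points in advance, while a multi-stage algorithm may use earlier answers.

**Definition 1.** *Let $\mathscr P_{n,d}$ consist of the sets $\{x\in[0,1]^n: f(x)\le0\}$, where $f$ is a real polynomial of degree at most $d$. Let $e_{n,d}(m)$ be the infimum, over deterministic 1-stage algorithms with $m$ points, of the worst error on $\mathscr P_{n,d}$. Define $e^*_{n,d}(m)$ likewise for deterministic multi-stage algorithms.*

For axis-parallel rectangles, OHTSUKI *et al.* (2000) obtained error $O(m^{-2/3})$ by bounding the area of a rectangle free of sample points. They asked for sharper estimates and for higher dimensions. Their reduction, applied to the point sets of ROTE and TICHY (1996), gives $O(1/m)$ for boxes in every fixed dimension. See BUKH and CHAO (2022) and WENGIEL (2026) for the constants. Random points leave empty boxes of volume about $(\log m)/m$, so for boxes a good sampling method saves a logarithm.

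For polynomial regions, the natural algorithm comes from the ε-net theorem (HAUSSLER and WELZL, 1987; BLUMER *et al.*, 1989). For a semialgebraic family of VC-dimension $v$, it says that $O((v/\epsilon)\log(2/\epsilon))$ uniform random points meet every member of volume at least $\epsilon$, with probability at least $1/2$. Symmetric differences of members of $\mathscr P_{n,d}$ have VC-dimension $O_n(d^n)$. Fixing a successful sample and returning any consistent region gives

$$e_{n,d}(m)\le C_n\frac{d^n}{m}\log\frac m{d^n}\qquad(m\ge2d^n).\tag{1}$$

The logarithm is known to be necessary for abstract set systems (KOMLÓS *et al.*, 1992). After the superlinear bound of ALON (2012), PACH and TARDOS (2013) proved it necessary for geometric families. In their examples the measure lives on a specially built finite set, and the net must be taken from that set. BUKH *et al.* (2011) proved logarithmic lower bounds for volume and stair-convex sets, which have infinite VC-dimension. Here the measure is volume, the points are unrestricted, and the figures have bounded degree. For convex figures this is the setting of the Danzer–Rogers problem (see SOLOMON and WEISS, 2016), which we do not settle.

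Our empty figure is essentially a product of hyperbolic crosses. Empty crosses for lattices go back to DAVENPORT (1951), and our dyadic rectangles are like those of PACH and TARDOS (2013). We also use Frostman's selection of well-spread subsets, the projection argument of KAUFMAN (1968), and spectral expansion as in TANNER (1984). For lattices, Poisson laws arising from separated scales appear in DOLGOPYAT and FAYAD (2020).

## 2. The Inevitable Error for Guessing Polynomial Regions in $[0,1]^n$

**Theorem 1.** *For every $n\ge10^5$ there are $c_n,C_n>0$ such that, for all $d\ge4$ and $m\ge2d^n$,*

$$c_n\frac{d^n}{m}\log\frac m{d^n}\le e^*_{n,d}(m)\le e_{n,d}(m)\le C_n\frac{d^n}{m}\log\frac m{d^n}.$$

The upper bound is (1). The lower bound will follow from this fact.

**(∗)** *Let $n\ge10^5$, let $m$ be large, and let $X\subset[0,1]^n$ have at most $m$ points. There is a polynomial $G$ of degree 4, with coefficients of size $m^{O_n(1)}$, such that*

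$$\{x\in\mathbb R^n:G(x)\le1\}\subset(0,1)^n\setminus X,\qquad \operatorname{vol}\{G\le1/2\}\ge c_n\frac{\log m}{m}.$$

The plan is to thicken a random 2-plane by a product of many small crosses. Locally, the points caught in this set behave like a Poisson process in the plane, apart from a sparse exceptional set. We then find one more cross, inside the plane, that avoids both.

### 2.1. Parameters and two tools

Take first $n=10^5=2g+2$, so $g=49999$. We fix a small constant $\varepsilon$, then a much smaller $\rho$, and let $m\to\infty$. Until Section 2.6, constants in $O(\cdot)$ and $\lesssim$ are absolute and independent of $\varepsilon,\rho$. Distances are in the maximum norm. Put

$$k=\Big\lfloor\frac{\log_2m}{3n^2}\Big\rfloor,\quad s=\lceil10\log_2k\rceil,\quad q=2^s,\quad \sigma=\lceil\log^2k\rceil,\quad J=\sigma\lceil\sqrt k/\sigma\rceil,$$

and $D=\rho2^{-7k}(2J)^{-g}$. Let $R$ be the least power of 2 with $DR^n\ge m$. Then $R\ge2^{3nk}$ and $\log R=O(k)$. Rescale the unit cube to $[-10R,10R]^n$, and write its points as $p=(u_p,v_p)\in\mathbb R^2\times\mathbb R^{2g}$.

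Choose independently:

- $\tau$ uniformly in $\{k+1,\dots,2k\}$;
- a number $\alpha$ and the entries of a $2g\times2$ matrix $\beta$, each with density $(1-|t|)_+$;
- $v_0$ uniformly in $[0,R]^{2g}$, and $h$ uniformly in $[0,1)^{2g}$.

Put $V_p=v_p-\beta u_p-v_0$.

**Random slopes.** If $p,p'$ are at distance $r>0$, then

$$\text{on }[-r/2,r/2]^{2g},\ V_p-V_{p'}\text{ has a density }O(r^{-2g})\text{ with Lipschitz constant }O(r^{-2g-1}).\tag{2}$$

Indeed, if $\|u_p-u_{p'}\|<r/4$, this cube has probability zero. Otherwise the coordinates are independent, and each has an independent summand with a triangular density of width at least $r/4$. For two points of the $u$-plane, the same holds for the difference of their values of $u_2-\alpha u_1$, with $2g$ replaced by 1.

**Nets.** Consider half-open axis-parallel cubes, in any position, whose sides are powers of 2. Give some of them positive integer capacities. A *net* of a finite multiset is a maximal sub-multiset respecting the capacities. A cube is *full* if the net attains its capacity.

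Every point outside the net lies in a full cube. So does every point of the net if the smallest cubes have capacity 1. When the constraints are successively relaxed, we choose the nets nested. We also use Vitali's lemma: a finite family of cubes has a disjoint subfamily whose triples cover it.

### 2.2. Reduction to the plane

Let $K_0=\{|x|\le1,\ |y|\le1/2\}$, and let $K_a=\{2^{a-1}<|x|\le2^a,\ |y|\le2^{-a}\}$ for $1\le a<J$. These disjoint sets have area 2, and their union is a staircase approximating a hyperbolic cross. Define

$$H_{\mathbf a}=2^{-\tau}(K_{a_1}\times\dots\times K_{a_g}),\qquad H=\bigcup_{\mathbf a}H_{\mathbf a}.$$

Put $L_i=2^{4k+2g\tau+i}$, $W_i=2^{3k-i}$ and $T=L_iW_i$. Since $|H|=(2J)^g2^{-2g\tau}$, we have $DT|H|=\rho$.

Let $X_0\subset X_1\subset\cdots$ be nets of $X$, where for $X_t$ a cube of side $r\in[2^{-t},2^k]$ has capacity $(2^tr)^{2g}$. Put $X^-=X_{\tau-3J}$ and $X^+=X_{\tau+3J}$.

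Every point of $X$ lies in a cube full for $X^+$. Unless this is a smallest cube containing a point of $X^-$, at least half of its net points belong to $X^+\setminus X^-$. By Vitali's lemma, every point of $X$ is therefore within $2^{-\tau-3J}$ of $X^-$, or is covered by a family $\mathcal B$ of cubes whose sides $r\le3\cdot2^k$ satisfy

$$\sum_{\mathcal B}(2^{\tau+3J}r)^{2g}\lesssim|X^+\setminus X^-|.$$

The mean of $|X^+\setminus X^-|$ over $\tau$ is at most $6Jm/k$.

We define four objects in the $u$-plane.

- $Y$ is the multiset of the $u_p$ with $p\in X$ and $V_p\in[0,1)^{2g}$. It does not depend on $\tau$.
- $\lambda$ is the measure with mass $|H|$ at $u_p$ for each $p\in X^-$ with $V_p\in[0,1)^{2g}$.
- $\Pi=\{u_p:p\in X^-,\ V_p\in h+H\}$.
- $B$ consists of the $u$-coordinates of the centres of those cubes of $\mathcal B$ that contain some $p\in X$ with $V_p\in h+H$.

A cube of side $r$ contributes to $B$ with probability $O((2^{\tau+3J}r)^{2g}|H|R^{-2g})$. To see this, cover its image under $p\mapsto v_p-\beta u_p$ by cubes of side $2^{-\tau-3J}$. Hence

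$$\mathbf E|Y|\le DR^2,\qquad \mathbf E\,(T|B|)\lesssim k^{-1/2}R^2.\tag{3}$$

Use the planar coordinates $z=(x,y)=(u_1,u_2-\alpha u_1)$. For $0\le i\le k$, partition $[0,R)^2$ into dyadic $L_i\times W_i$ rectangles, the *cells of level $i$*. Write $c_i(z)$ for the cell containing $z$, and $c^*$ for the concentric triple of a cell $c$.

**Proposition 1.** *For some outcome there are a point $z$ and an interval $I$ of at least $k/2$ levels such that $c_i(z)^*$ misses $\Pi\cup B$ for all $i\in I$.*

⟨Proof of (∗) from Proposition 1⟩ Let $\mathcal E$ be the set of $(u,v)$ with

$$(u_1,u_2-\alpha u_1)-z\in\bigcup_{i\in I}\Big[-\frac{L_i}2,\frac{L_i}2\Big]\times\Big[-\frac{W_i}2,\frac{W_i}2\Big],\qquad v-\beta u-v_0-h\in\tfrac12H.$$

It lies inside the open rescaled cube. A point $p\in X\cap\mathcal E$ would give a point of $\Pi\cup B$ within $2^{k+1}$ of $u_p$. As $W_i\ge2^{2k}$, that point would lie in some $c_i(z)^*$ with $i\in I$. So $\mathcal E$ misses $X$, and its relative volume is $\gtrsim kT|H|/R^n\gtrsim\rho k/m$.

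In suitable affine coordinates, $\mathcal E$ is a product of $g+1$ staircases $\bigcup_{a=0}^b\{|x|\le2^a,|y|\le2^{-a}\}$. The set on which $2xy$, $2^{-b}x$ and $y$ have modulus at most 1 lies in such a staircase and contains its copy scaled by $1/2$.

Let $G$ be the sum of the squares of these $3(g+1)$ functions. Then $\{G\le1\}\subset\mathcal E$, and $\{G\le1/4\}$ contains a copy of $\mathcal E$ scaled by a constant. The coefficients of $G$ are $2^{O(k)}$. For $n>10^5$, project $X$ to the first $10^5$ coordinates and add $\sum_{j>10^5}(4x_j-2)^2$ to $G$. □

### 2.3. A Poisson law

Probability and expectation over $h$ alone are written $\mathbf P_h$ and $\mathbf E_h$.

**Lemma 1.** *Fix $\tau$ and a planar set $S$, and put $\mu(S)=|H|R^{-2g}\,\#\{p\in X:u_p\in S\}$. Then*

$$\mathbf E\Big[1_{\lambda(S)\le\log k}\,\big|\mathbf P_h(\Pi\cap S=\emptyset)-\exp(-\lambda(S))\big|\Big]\le(1+\mu(S))k^{-2}.$$

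⟨Proof⟩ We may assume $\mu=\mu(S)\le k^2$. Call a quantity *negligible* if it is smaller than every fixed power of $1/k$.

**Step 1: pairs of points.** Consider the points $p\in X^-$ with $u_p\in S$. Discard those lying in a cube of side $r\ge1$ that holds at least $k^3r^{2g}/|H|$ of them. By Vitali's lemma, the probability that a discarded point has $V_p\in[-1,2]^{2g}$ is $O(\mu k^{-3})$. We may thus define $\Pi$ and $\lambda=\lambda(S)$ using only the remaining set $X'$. From now on, errors are measured by their mean absolute value on the event $\lambda\le\log k$.

Points of $X'$ are at least $2^{3J-\tau}$ apart. Fix $p\in X'$, and write $r$ for its distance to another $p'\in X'$. Summing over dyadic distances gives

$$|H|\sum_{r\le2^k}r^{-2g}\ \text{ is negligible},\qquad |H|\sum_{r>2^k}r^{-2g}\lesssim k^4.\tag{4}$$

A *tile of type $\mathbf a$* is a translate of $H_{\mathbf a}$ by a vector of length at most $2^{J-\tau}$. For a tile $\Omega$, let $N(\Omega)$ count the $p\in X'$ with $V_p\in h+\Omega$, and let $\xi(\Omega)=\min(1,N(\Omega))$. By (2) and (4), any two tiles satisfy

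$$\mathbf E\,\#\{p\ne p':V_p\in h+\Omega,\ V_{p'}\in h+\Omega'\}\lesssim k^6J^{-2g}.\tag{5}$$

In particular $\mathbf EN(\Omega)^2\le1$.

Put $\ell=\lambda/J^g$. Average $N(\Omega)$ over shifts of $h$ in the $y$-coordinate of the $t$-th factor, of size up to $2^{\sigma/2}$ times the width of $\Omega$ in that coordinate. *This average differs negligibly from $\ell$.*

Indeed, the difference is $\sum_p\Psi(V_p)$, where

$$\Psi=\psi-|\Omega|1_{[0,1)^{2g}},\qquad0\le\psi\lesssim2^{-\sigma/2},\qquad\int\psi=|\Omega|.$$

Bound its second moment by integrating $v_0$ over all of $\mathbb R^{2g}$. The diagonal terms have negligible sum. By (2), a pair at distance $r\le2^k$ contributes at most $O(R^{-2g}|\Omega|^2r^{-2g})$, since the mixed terms are nonpositive. A more distant pair contributes $O(R^{-2g}|\Omega|^2r^{-2g-1})$, since $\int\Psi=0$. Now apply (4).

**Step 2: separated tiles.** Call tiles $\Omega_1,\dots,\Omega_r$ *separated* if, for some $t$, their indices $a_t$ differ pairwise by at least $\sigma$. Order them by decreasing $a_t$, and apply the shift of Step 1 for $\Omega_1$. It changes the law of $h$ negligibly, and changes $\xi_2,\dots,\xi_r$ with negligible probability. For each fixed $r$, Cauchy–Schwarz gives

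$$\mathbf E_h[N_1\xi_2\cdots\xi_r]=\ell\,\mathbf E_h[\xi_2\cdots\xi_r]+\text{negligible}.\tag{6}$$

Since $\xi_1\le N_1$, iteration gives $\mathbf E_h[\xi_1\cdots\xi_r]\le\ell^r+\text{negligible}$.

**Step 3: small families.** Let $\mathcal F$ consist of at most $30\sigma J^{g-1}$ disjoint tiles, at most two of each type. Then $|\mathcal F|\ell\le k^{-1/3}$. Let $\nu$ count its occupied tiles. We claim that

$$\mathbf P_h(\nu=0)=\exp(-|\mathcal F|\ell)+O(k^{-12}).\tag{7}$$

Let $\nu_t$ count the values of $a_t$ among occupied tiles. There are at least $\nu_t/\sigma$ separated occupied tiles. By Step 2, the expected number of separated occupied $r$-sets is $O(1)$, so the $r$-th moment of $\nu_t$ is $O_r(\sigma^r)$. Since $\nu\le2\prod_t\nu_t$, Hölder's inequality shows that every fixed moment of $\nu$ is at most $k^{o(1)}$.

Call two tiles *tied* if $|a_t-a_t'|<\sigma$ for at least 64 values of $t$. There are at most $k^{-32+o(1)}J^{2g}$ tied pairs, including identical pairs. By (5), two distinct tied tiles are occupied with probability at most $k^{-26+o(1)}$. So for $r\le40$, sets containing a tied pair contribute $O(k^{-12})$ to the mean of $\binom\nu r$, by Cauchy–Schwarz.

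Every other $r$-set is separated, because $63\binom{40}2<g$. Iterate (6) and sum over these sets. Replacing counts by indicators costs $O(N'(1+\nu)^r)$, where $N'=\sum_{\mathcal F}(N-\xi)$. By (5), $\mathbf EN'\lesssim k^6J^{-g}$ and $\mathbf EN'^2\lesssim k^6$. By Hölder's inequality, the mean cost is at most

$$(\mathbf EN')^{1/2}(\mathbf EN'^2)^{1/4}k^{o(1)}=O(k^{-12}).$$

Thus $\mathbf E_h\binom\nu r=(|\mathcal F|\ell)^r/r!+O(k^{-12})$ for $r\le40$. Bonferroni's inequalities give (7).

**Step 4: all of $H$.** Divide $H$ into $J/\sigma$ layers, the $t$-th having $(t-1)\sigma\le a_1<t\sigma$. Let $\chi_t$ indicate that this layer is occupied, with $\chi_t=0$ for $t\le0$. Put $F_t=\prod_{i\le t}(1-\chi_i)$ and $\pi=1-\exp(-\lambda\sigma/J)$. Repeated use of $F_t=F_{t-1}-\chi_tF_{t-1}$ gives

$$F_t=\sum_{r=0}^{14}(-1)^r\chi_t\cdots\chi_{t-r+1}F_{t-r-1}+O(\chi_t\cdots\chi_{t-14}).\tag{8}$$

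Let $r\le\min(15,t)$, and let $\Phi$ indicate that a given subset of the layers $t-r+1,\dots,t$ is empty. Shift the first $y$-coordinate of $h$ uniformly by up to $2^{-\tau-(t-r-1/2)\sigma}$. This changes $F_{t-r-1}$ with negligible probability. Two independent shifts make the two copies of the chosen layers disjoint, except with negligible probability.

By (7), for one copy and for two, the average of $\Phi$ over the shift differs from its Poisson value by $O(k^{-6})$ in root mean square. Inclusion–exclusion now gives

$$\mathbf E_h[\chi_t\cdots\chi_{t-r+1}F_{t-r-1}]=\pi^r\,\mathbf E_hF_{t-r-1}+O(k^{-6}),$$

and the same holds with $F_{t-r-1}$ replaced by 1.

By (8), the numbers $\mathbf E_hF_t$ therefore obey the same recursion as for independent $\chi_t$ of mean $\pi$, up to $O(k^{-5})$ per step. As $\pi\le\sigma(\log k)/J$, the recursion amplifies each error by $O(k)$. Hence $\mathbf E_hF_{J/\sigma}=\exp(-\lambda)+O(k^{-3})$. □

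### 2.4. Most cells carry little mass

Put $\eta=k^{-1/4}$. A *fibre* of level $i$ is a dyadic rectangle of size $qL_i\times W_i$ or $L_i\times qW_i$. It is *dense* if more than $\eta q$ of its $q$ cells satisfy $c^*\cap B\ne\emptyset$.

For a planar multiset $F$, let $M_F(z)$ be the supremum of its densities in rectangles centred at $z$ with length-to-width ratio 1 or $q$. A cell of level 0 is *calm* if it contains a point $z_0$ with

$$M_Y(z_0)\le c'\varepsilon D/\rho,\qquad M_B(z_0)\le c'\eta/T,$$

where $c'$ is a small absolute constant. Any cell meeting a calm cell of level 0 is also called calm. By dyadic nesting, a cell meeting a calm cell of lower level is calm.

**Lemma 2.** *Let $z$ be uniform in $[0,R)^2$, independently of the other choices.*

*(a) The cell $c_0(z)$ is calm with probability $1-O(\rho/\varepsilon)-o(1)$.*

*(b) There are random variables $\zeta_i\ge0$ with $\mathbf E\sum_i\zeta_i\lesssim\rho s$ such that, whenever $c_i(z)$ is calm,*
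$$\min\{k,\lambda(c_i(z)^*)\}\le\varepsilon/2+\zeta_i.$$

*(c) $\sum_i\mathbf P(c_i(z)\text{ is calm and lies in a dense fibre})\lesssim sk^{-1/4}$.*

⟨Proof⟩ Part (a) follows from (3) and the Hardy–Littlewood weak type inequality.

We next prove a variance estimate. Let $1\le W\le L/q$. Suppose that $F$ does not depend on $\alpha$ and has $O(\Delta r(r+L/q))$ points in every square of side $r\ge W$. Let $f$ and $\bar f$ be its densities in the rectangles centred at $z$ with half-sides $(L,W)$ and $(L,L/q)$. Then

$$\mathbf E_{\alpha,z}(f-\bar f)^2\lesssim\frac{k\Delta|F|}{qR^2}.\tag{9}$$

Let $\phi$ be the difference of the uniform densities on $[-W,W]$ and $[-L/q,L/q]$, and let $\psi=\phi*\phi$. Integrating $z$ over the whole plane bounds the left side of (9) by

$$\frac1{LR^2}\sum_{u,u'\in F}\big|\mathbf E_\alpha\,\psi\big(u_2-u_2'-\alpha(u_1-u_1')\big)\big|.$$

The function $\psi$ is supported in $[-2L/q,2L/q]$ and satisfies $\int\psi=0$, $\int|\psi|\le4$ and $|\psi(y)|\lesssim1/\max(W,|y|)$. By the planar form of (2), a pair at distance $r$ contributes $O(\min\{1/W,1/r,L/(qr^2)\})$. For fixed $u$, each of the $O(k)$ dyadic ranges of $r$ thus contributes $O(\Delta L/q)$. This proves (9).

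If $c_i(z)$ is calm and $L\ge L_i$, we also have $\bar f\lesssim M_F(z_0)$, because $W_0\le L/q$. Below, nets are formed in the original $u$-coordinates, so they do not depend on $\alpha$.

(b) Choose a power of two $\Delta\in[kD/\rho,2kD/\rho)$. For each $i$, take nets $Y_{i,L}$ of $Y$, nested in the dyadic parameter $L\ge1/(\Delta W_i)$, with capacity $\Delta r\max(r,L)$ for squares of side $r\ge W_i$. Call the points of $Y_{i,L_i/q}$ *old* and the other points of $Y_{i,L_i}$ *new*. Let $n_i$ count the new points. For fixed $i$, a point is new for at most $s$ values of $\tau$. Hence $\mathbf E\sum_in_i\lesssim sDR^2$.

All remaining points of $Y$ lie in full squares. If $c_i(z)$ is calm, its triple meets no full square of side $r\ge L_i$, since this would force $M_Y(z_0)\gtrsim\Delta$. In a smaller full square at least half of the net points are new. By Vitali's lemma, the remaining points in such squares are covered by squares with $\sum rL_i\lesssim n_i/\Delta$. The set $c_i(z)^*$ meets these with probability $O(n_i/(\Delta R^2))$.

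Let $\zeta_i$ be the sum of three terms:

- $k$ times the indicator of that event;
- $|H|$ times the number of new points in $c_i(z)^*$;
- $16(\rho/D)|f-\bar f|$, formed from the old points with $(L,W)=(2L_i,2W_i)$.

The first two have mean $O(\rho\,\mathbf En_i/(DR^2))$. The third has mean $O(k^{-4})$ by (9). For a calm cell, the remaining contribution of old points is $16(\rho/D)\bar f\le\varepsilon/2$. This proves (b).

(c) Take nested nets $B_i$ of $B$, for $-s\le i\le k+s$, with capacity $r\max(r,L_i)/T$ for squares of side $r\ge W_i$. The smallest squares have capacity 1. Put $n_i=|B_{i+s}\setminus B_{i-s}|$, so that $\sum_in_i\le2s|B|$. Every point of $B$ satisfies one of the following:

1. it is within $W_{i+s}$ of $B_{i-s}$;
2. it lies in a square of side less than $qL_i$, full for $B_{i+s}$, with at least half of its net points outside $B_{i-s}$;
3. it lies in a square of side at least $qL_i$, full for $B_{i+s}$.

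Consider a fibre through a calm cell $c_i(z)$. Points of the third kind miss all its tripled cells, as otherwise $M_B(z_0)\gtrsim1/T$.

Points of the first kind affect a proportion $O(Tf)$ of its cells. Here $F=B_{i-s}$, and $(L,W)$ is $(3qL_i,3W_i)$ or $(3L_i,3qW_i)$. In both cases (9) applies with $\Delta=1/T$, and $T\bar f\lesssim c'\eta$.

Points of the second kind are covered by squares with $\sum rqL_i\lesssim Tn_i$. They therefore affect a proportion $O(Tn_i/R^2)$ of all cells of level $i$.

By Markov's inequality, the $i$-th probability in (c) is $O\big(\eta^{-1}(\mathbf E\,Tn_i/R^2+\sqrt{k/q})\big)$. Sum over $i$ and use (3). □

### 2.5. A path through empty cells

Put $w=2s$ and $Q=2^w$. Choose an independent uniform residue class modulo $w$. Its levels in $[0,k]$ are *junctions*, and their cells are *nodes*. All junctions except the first and last are *interior*.

Between junctions $i$ and $i+w$, a *block* is a dyadic $L_{i+w}\times W_i$ rectangle. Its two *sides* are its $Q$ cells of level $i$, the *inputs*, and its $Q$ cells of level $i+w$, the *outputs*. We number each side in geometric order. An input $x$ and an output $y$ form an *edge* $e=(x,y)$. Their intersection determines one cell at each level $i,\dots,i+w$. All cells along a directed path of edges have a common point, because their horizontal intervals increase and their vertical intervals decrease.

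An edge is *regular* if, for every $r\le w+1$, the sums of $\lambda(c^*)$ over its first $r$ cells and over its last $r$ cells are both at most $\varepsilon r$. Let $A(e)$ be the union of its tripled cells if it is regular, and let $A(e)=\emptyset$ otherwise. Give the edge the weight

$$Z(e)=\exp(\lambda(A(e)))\,1_{\Pi\cap A(e)=\emptyset}.$$

For small $\varepsilon$ we have $Z\le\Gamma:=\exp(\varepsilon(w+1))\le k^{1/1000}$. At an interior node, let $Z^+$ and $Z^-$ be the average weights of its outgoing and incoming edges, and put

$$b=(Z^+-1)^2+(Z^--1)^2.$$

**Lemma 3.** *There is an absolute constant $C$ such that, at each junction where it is defined, each of the following conditions fails for an expected proportion $O(k^{-3/2})$ of blocks, sides or nodes respectively.*

*(i) The kernel $Z(x,y)-1$ of a block has operator norm at most $C\varepsilon^{1/4}$, for uniform probability measure on the sides.*

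*(ii) The average of $b$ over a side is at most $C\varepsilon$.*

*(iii) An input $x$ satisfies $\operatorname{avg}_yZ(x,y)b(y)\le C\varepsilon(1+Z^+(x))$, and symmetrically for an output.*

⟨Proof⟩ First replace $\Pi$ by a Poisson process of intensity $\lambda$, with expectation $\mathbf E^*$. Then

$$1\le\mathbf E^*\prod_aZ(e_a)\le\prod_{a<a'}\exp\lambda\big(A(e_a)\cap A(e_{a'})\big).\tag{10}$$

We need three geometric facts.

*First,* let $e,e'$ share an input and have outputs $y,y'$. Put $r_0=\lceil\log_2(16Q/(1+|y-y'|))\rceil$. After deleting the first $r_0$ cells of each edge, the remaining tripled cells of one miss those of the other. So regularity gives

$$\exp\lambda(A(e)\cap A(e'))\le\Big(\frac{32Q}{1+|y-y'|}\Big)^{3\varepsilon}.$$

Any fixed power of the right side averages to $1+O(\varepsilon)$ over $y'$. The analogous bound holds for edges sharing an output.

*Second,* the regions of an incoming and an outgoing edge at $c$ intersect inside $c^*$. Their intersection thus has $\lambda$-mass at most $\varepsilon$.

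*Third,* choose a uniform node on a side, and then a uniform incoming or outgoing edge $e$ at it. A fixed point lies in $A(e)$ with probability $O(w/Q)$. Indeed, if $e$ belongs to the block of that side, each of its cells is uniform among $Q$ disjoint cells. Otherwise $A(e)$ lies in the triple of a uniform one of $Q$ disjoint parallel strips.

For (i), the fourth power of the norm is at most the average of $\prod(Z(e)-1)$ over four-cycles. Expand this product and apply (10). Use the first fact for adjacent edges and the third for opposite edges. The mean is $O(\varepsilon)+O(\Gamma^6w^2/Q)=O(\varepsilon)$.

For (ii) and (iii), write each square in $b$ as an average over two edges. The first two facts and Hölder's inequality give $\mathbf E^*b(y)=O(\varepsilon)$ and $\mathbf E^*[Z(x,y)b(y)]=O(\varepsilon)$.

It remains to bound by $\varepsilon$ the fluctuations, which have the form

$$\operatorname{avg}_j\,Z(e_j)(\Psi_j-\psi_j),\qquad\psi_j=\mathbf E^*[Z(e_j)\Psi_j].\tag{11}$$

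The factor $Z(e_j)$ is omitted in (i) and (ii). Each $\Psi_j$ is a product of two or four factors $Z(e)-1$. It depends only on the process in the union $S_j$ of their regions. By the third fact, a fixed point lies in $S_j$ for a proportion $O(w/Q)$ of the indices $j$.

Consider the product of the terms $j$ and $j'$ in (11). Multiplication by $Z(e_j)Z(e_{j'})$ amounts to deleting the process from $A(e_j)\cup A(e_{j'})$ and multiplying by a number at most $\Gamma$. If we also ignore points in $S_{j'}$ when evaluating $\Psi_j$, it becomes independent of $\Psi_{j'}$. This changes $\Psi_j$ with probability at most

$$\theta=\lambda\big(S_j\cap(S_{j'}\cup A(e_{j'}))\big),$$

and its resulting mean differs from $\psi_j$ by $O(\Gamma^4\theta)$. The average of $\theta$ is $O(w^2/Q)$. So (11) has Poisson second moment $O(\Gamma^9w^2/Q)$.

Now return to $\Pi$. The square of (11) expands into products of at most eight weights. Each is a multiple of the indicator that a set $S$ with $\lambda(S)\le8\varepsilon(w+1)\le\log k$ is empty. Given $\tau$, $\alpha$ and the edges, $S$ is one of at most $2^8$ fixed sets, so Lemma 1 applies. Averaged over all blocks and edges, $\mu(S)=O(w)$. The second moment therefore changes by $O(\Gamma^{16}wk^{-2})$ on average. Chebyshev's inequality finishes the proof. □

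⟨Proof of Proposition 1⟩

**Step 1: usable edges.** A cell is *marked* if its triple meets $B$ and it lies in no dense fibre. Every fibre then has a proportion at most $\eta$ of marked cells. An edge is marked if one of its cells is marked.

An edge is *flagged* if its input is calm and it is either irregular or has a cell in a dense fibre. It is *usable* if it has positive weight and is neither marked nor flagged. Along a path of usable edges starting at a calm node, all tripled cells miss $\Pi\cup B$. It suffices to find such a path from the first to the last interior junction.

Average $Z1_{\rm flagged}$ over the edges between two consecutive junctions, and sum over the junctions. This sum has expectation

$$O(\rho/\varepsilon)+o(1).\tag{12}$$

Indeed, dense fibres contribute $O(\Gamma sk^{-1/4})$ by Lemma 2(c). An irregular flagged edge has weight 1. By Lemma 2(b), one of its junctions begins or ends an interval on which $\zeta_i$ averages more than $\varepsilon/2$. By the discrete maximal inequality, there are $O(\sum_i\zeta_i/\varepsilon)$ such levels. Each is a junction with probability $1/(2s)$, which gives (12).

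**Step 2: good nodes.** For an interior node, let $\gamma$ be the sum of the proportions of marked edges among its incoming and its outgoing edges. The average of $\gamma$ over any side is at most $2(w+1)\eta$. This holds because, for an edge chosen as in the third fact above, each cell is uniform on a disjoint union of fibres. Here we use $Q=q^2$.

Call a node *good* if $b\le\sqrt\varepsilon$ and $\gamma\le\sqrt\eta$, or if it lies on a side violating (ii). Call it *exceptional* if it lies on such a side or violates (iii). For small $\varepsilon$, at least $19/20$ of every side is good. Moreover, a good input $x$ that is not exceptional satisfies

$$\operatorname{avg}_yZ(x,y)1_{(x,y)\text{ unmarked}}1_{y\text{ good}}\ \ge\ 1-\varepsilon^{1/4}-O(\sqrt\varepsilon)-O(\Gamma w\sqrt\eta)\ \ge\ 0.9,\tag{13}$$

and likewise for outputs.

**Step 3: balancing.** There is a function $\omega$ on interior nodes that lies in $[1/2,3/2]$ on good nodes, vanishes elsewhere, and has average exactly 1 on every side.

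To construct it, note that the nodes of level $i$ in a dyadic $QL_i\times QW_i$ rectangle form an array whose rows and columns are sides. Start with the indicator of the good nodes. Let $u(x)$ and $v(y)$ be the deficits of the row and column averages from 1, and let $\bar u$ be their common mean. Add $u(x)+v(y)-\bar u$ at good nodes. This multiplies the largest absolute deficit by at most $3/20$. Iteration converges and changes each entry by at most $3/17$.

**Step 4: reachable mass.** A node is *reachable* if a usable path leads to it from a calm node of the first interior junction. Sizes and $\omega$-masses of subsets of a side are normalized by $Q$.

Consider a block between interior junctions that satisfies (i). Take $\varepsilon$ so small that its norm is at most $1/1000$. Let $\delta$ be the sum of the proportions of exceptional nodes on its two sides and its average of $Z1_{\rm flagged}$. We claim that the reachable $\omega$-mass decreases by at most $O(\delta)$ across the block.

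Let $U$ be the set of reachable good inputs and $U'$ the set of unreachable good outputs. The decrease is $\omega(U)+\omega(U')-1$, and no usable edge joins $U$ to $U'$. We use only these facts, which are symmetric, so suppose that $a=|U|\le|U'|$.

(Case 1) $a\ge1/100$. By (i), the edges between $U$ and $U'$ have normalized weight at least $9\cdot10^{-5}$. Marked edges have weight at most $\Gamma(w+1)\eta=o(1)$. The rest of this weight is flagged, so $\delta\gtrsim1$ and the claim holds.

(Case 2) $a<1/100$. Let $U''$ be the set of good nodes on the side of $U'$ that lie outside $U'$. The decrease is $\omega(U)-\omega(U'')$, which is nonpositive if $|U''|\ge3a$. Otherwise (i) bounds the weight between $U$ and $U''$ by $3a^2+\sqrt3a/1000\le a/10$. By (13), this weight is at least $0.9(a-\delta)-\delta$. Hence $a\le3\delta$, and the claim holds again.

A block violating (i) loses at most 1. Average over blocks and sum over junctions. By Lemma 2(a), Lemma 3 and (12), the expected reachable mass at the last interior junction is at least

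$$1-O(\rho/\varepsilon)-o(1).$$

This is positive once $\rho/\varepsilon$ is small, so the required path exists. It covers at least $k-4w\ge k/2$ levels, and we take for $z$ a common point of its cells. □

### 2.6. Proof of Theorem 1

Constants may now depend on $n$. Put $M=1+\lfloor(d-4)/(6n)\rfloor$ and $N=m/M^n$, so that $N$ has the order of $m/d^n$. Since the error is nonincreasing in $m$, we may assume that $N$ is large.

Answer "outside" to every query of a given deterministic algorithm, and let $X$ be the set of queried points. It suffices to find a member of $\mathscr P_{n,d}$ that misses $X$ and has volume $\gtrsim(\log N)/N$. The algorithm cannot distinguish this member from the empty region, so on one of the two its error is at least half that volume.

For a small constant $\theta>0$, put $m'=\lceil N^\theta\rceil$ and $P=\lceil(2N/m')^{1/n}\rceil$. Divide the unit cube into $M^n$ equal cubes, and each of these into $P^n$ small cubes. For some common position, the $M^n$ small cubes in that position contain at most $m/P^n$ points of $X$ altogether. At least half of them then contain at most $m'$ points each.

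Index these $M^n$ small cubes by their centres $z$. If a cube has at most $m'$ points, let $G_z$ be the polynomial given by (∗), rescaled to that cube. Otherwise put $G_z=2$. Define

$$\Lambda_z(x)=\prod_{i=1}^n\prod_{t\ne z_i}(x_i-t),\qquad f=\sum_z\Lambda_z^6\,(G_z-1),$$

where $t$ runs over the distinct $i$-th coordinates of the centres. Then $\deg f\le6n(M-1)+4\le d$. The $\Lambda_z$ have no common zero, so $f\le0$ implies $G_z\le1$ for some $z$. Hence $\{f\le0\}$ misses $X$.

On the small cube centred at $z$, another centre $z'=z+j/M$ satisfies

$$\Big|\frac{\Lambda_{z'}}{\Lambda_z}\Big|\le\prod_{j_i\ne0}\frac1{P|j_i|},\qquad|G_{z'}-1|\le m'^{\,O(1)}(P\|j\|)^4.$$

Summing over $j\in\mathbb Z^n\setminus\{0\}$ gives

$$|f/\Lambda_z^6-(G_z-1)|\le m'^{\,O(1)}P^{-2}\le1/2,$$

provided $\theta$ is small enough. Thus $\{f\le0\}$ contains every set $\{G_z\le1/2\}$, and its volume is

$$\gtrsim P^{-n}\frac{\log m'}{m'}\gtrsim\frac{\log N}{N}.\qquad\square$$

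## 3. Conclusion

For fixed $n\ge10^5$ and all $d\ge4$, $m\ge2d^n$, we have determined the inevitable error of deterministic guessing up to a factor depending only on $n$. Neither careful placement nor extra stages improve on the order given by a random sample.

The fact (∗) also shows that, in these dimensions, $\Theta_n(\epsilon^{-1}\log\epsilon^{-1})$ points are necessary and sufficient to meet all quartic regions of volume at least $\epsilon$ in the cube, as $\epsilon\to0$. So any improvement of the ε-net bound in the Danzer–Rogers problem in these dimensions must use more than Lebesgue measure and bounded algebraic degree.

Two problems remain.

1. Find the least dimension and degree for which Theorem 1 holds. We have not optimized the number $10^5$, but our proof needs extra coordinates and does not apply in the plane.
2. Determine the inevitable 1-stage error for discs, ellipses and rotated rectangles. The empty regions constructed here are not convex.
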